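\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ks}{\kappa^{\ast}}
\newcommand{\PLI}{P\L{}I}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\LARGE \bf On necessary and sufficient conditions for incremental exponential stability of gradient flows of tame costs with bounded Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\L{}ojasiewicz inequalities control the cost along a gradient flow, but they do not determine whether the flow is incrementally exponentially stable (IES). We give an exact test for $C^2$ costs that have a bounded Hessian and are tame, that is, definable in an o-minimal structure. The flow is IES if and only if there are $\kappa,T>0$ such that, in every time interval of length $T$, every trajectory visits a point where all Hessian eigenvalues are at least $\kappa$. The supremum of these $\kappa$ is the optimal rate, and every smaller rate is certified by a uniformly bounded conformal metric. If the cost is also semialgebraic, then both IES and its failure have semialgebraic certificates, and IES is decidable when the data are rational. In contrast, IES is undecidable for general rational vector fields with bounded Jacobian.
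\end{abstract}

\begin{keywords}
gradient flows, contractivity, o-minimal structures, decidability
\end{keywords}

\section{Introduction}

Much of the convergence theory of nonconvex optimization rests on two hypotheses: the gradient is Lipschitz, and the cost satisfies a \L{}ojasiewicz-type inequality \cite{ABS}. The second is usually verified by observing that the cost is tame \cite{Kurdyka}. These hypotheses describe how a single trajectory converges. Contraction theory \cite{LS} asks for more, namely that any two trajectories approach each other exponentially, with an overshoot that does not depend on where they start. Wensing and Slotine \cite{WS} proposed contraction as a substitute for convexity in the analysis of gradient flows.

Oliveira, de Oliveira, Sznaier and Sontag \cite{OOSS} connected the two points of view. For a proper cost $f$ with a unique nondegenerate minimizer and a generalized Polyak--\L{}ojasiewicz inequality (\PLI), they built contraction metrics of the form $e^{2v(f)}I$. They obtained global incremental exponential stability (IES) in two cases. In the first, $f$ is strongly convex outside a bounded set. In the second, the Hessian is bounded below and $|\nabla f|\ge\alpha(f-\min f)$ with $\int^\infty\alpha^{-2}<\infty$. This last condition never holds when $\nabla f$ is Lipschitz. Thus neither result applies to a cost with Lipschitz gradient that is nonconvex on an unbounded set.

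Three questions arise from that work. Which curvature condition is necessary as well as sufficient? Is anything lost by using only scalar multiples of the identity as metrics? Can a metric always be written down without solving the differential equation? The converse theorems in \cite{AJP,Giesl} do not answer them, because their metrics are matrix valued and are defined through the solutions. For general polynomial vector fields, stability has even been shown to be undecidable \cite{Korda,SLL}.

We answer the three questions for $C^2$ costs with bounded Hessian, as follows.
\begin{enumerate}
\item If the cost is tame, the optimal incremental rate equals the smallest Hessian eigenvalue that can persist along trajectories for arbitrarily long times. The flow is IES as soon as trajectories touch a region of strong convexity at bounded intervals, with no assumption on how long they stay there. Scalar multiples of the identity certify every rate below the optimal one.
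\item If the cost is semialgebraic, the metric can be chosen semialgebraic, and the optimality of the rate has a semialgebraic certificate too.
\item For semialgebraic costs with rational data, IES is decidable and the optimal rate is an algebraic number. Without the gradient structure, IES is undecidable.
\end{enumerate}
Costs with unbounded Hessian, such as polynomials of degree greater than two, are not covered.

\section{Preliminaries}

\subsection{Stability Notions}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Let $\varphi_t$ be the flow of a $C^1$ vector field $X$ on $\R^n$ with bounded Jacobian. An \emph{arc} of duration $T$ is a piece of trajectory $\varphi_t(x)$, $0\le t\le T$. For a $C^1$ function $a$ we put $\dot a=\nabla a\cdot X$.

\begin{definition}
A number $\kappa\in\R$ is an \emph{incremental rate} if there is $C>0$ such that
\begin{equation}\label{eq:ies}
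|\varphi_t(x)-\varphi_t(x')|\le Ce^{-\kappa t}|x-x'|
\end{equation}
for all $x,x'\in\R^n$ and $t\ge0$. The system is IES if it has a positive incremental rate.
\end{definition}

\subsection{Gradient Flows of Tame Costs}

Fix an o-minimal structure on the real field \cite{vdD}. Its sets, and the maps whose graphs belong to it, are called \emph{definable} or \emph{tame}. The smallest such structure consists of the semialgebraic sets, which are the finite Boolean combinations of polynomial inequalities. A larger one contains $\exp$ and $\log$ \cite{Wilkie}, and hence the logistic, softplus and hyperbolic tangent functions.

We use the following standard facts \cite{vdD}. A set described by a first-order formula in definable data is definable. Given finitely many definable sets and functions, $\R^k$ has a compatible decomposition into finitely many $C^2$ cells, on each of which the functions are $C^2$. The cells in $\R^{k+1}$ are graphs, and bands between graphs, over cells in $\R^k$. Finally, $\dim(\overline S\setminus S)<\dim S$ for every nonempty definable $S$.

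\begin{assumption}\label{as}
The cost $f:\R^n\to\R$ is $C^2$ and definable, and $|\nabla^2f(x)|\le\ell$ for all $x$.
\end{assumption}

Unless stated otherwise, $X=-\nabla f$. We write
\begin{equation}
\lambda(x):=\lambda_{\min}(\nabla^2f(x)).
\end{equation}

\subsection{Contractivity under Conformal Metrics}

\begin{definition}
A \emph{bounded conformal metric with rate $\kappa$} is a metric $M(x)=w(x)I$, where $w$ is $C^1$, lies between two positive constants, and satisfies
\begin{equation}\label{eq:metric}
\dot w\le2(\lambda-\kappa)w\quad\text{on }\R^n.
\end{equation}
\end{definition}

If $\delta(t)$ solves the variational equation $\dot\delta=-\nabla^2f\,\delta$, then \eqref{eq:metric} makes $e^{2\kappa t}w|\delta|^2$ nonincreasing. Hence \eqref{eq:ies} holds with $C=(\sup w/\inf w)^{1/2}$.

\section{Tame Costs and Contraction Metrics}

\subsection{The Exact Incremental Rate}

The Hessian at an equilibrium limits the incremental rate. So does any matrix that the Hessian can imitate for a long time.

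\begin{definition}
A symmetric matrix $H$ is \emph{persistent} if, for all $\epsilon,T>0$, there is an arc of duration $T$ along which $|\nabla^2f-H|\le\epsilon$.
\end{definition}

Our main result says that a tame cost has no other obstruction to contraction.

\begin{theorem}\label{th:rate}
Suppose $f$ satisfies Assumption \ref{as}. Then persistent matrices exist, the minimum
\begin{equation}
\ks:=\min\{\lambda_{\min}(H): H\text{ is persistent}\}
\end{equation}
is attained, and the following hold.
\begin{enumerate}
\item[(a)] For every $\kappa<\ks$ there is a bounded conformal metric with rate $\kappa$.
\item[(b)] For every $t\ge0$, the Lipschitz constant of $\varphi_t$ is at least $e^{-\ks t}$.
\item[(c)] The durations of the arcs in $\{\lambda<\kappa\}$ are bounded if $\kappa<\ks$, and unbounded if $\kappa>\ks$.
\end{enumerate}
In particular, $\ks$ is the supremum of the incremental rates.
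\end{theorem}

Each condition in the next statement is therefore equivalent to $\ks>0$.

\begin{corollary}\label{cor}
Under Assumption \ref{as}, the following are equivalent.
\begin{enumerate}
\item[(i)] The gradient flow is IES.
\item[(ii)] There is a bounded conformal metric with positive rate.
\item[(iii)] There are $\kappa,T>0$ such that every arc of duration $T$ contains a point where $\lambda\ge\kappa$.
\end{enumerate}
\end{corollary}

All proofs are in the appendix. The difficulty in Theorem \ref{th:rate} is at infinity, where a trajectory could conceivably alternate between convex and concave regions, or see the eigenvectors of the Hessian rotate. The Hessian can depend on the state at many different scales, and we examine these from coarse to fine. Once the coarse coordinates are under control, the remaining ones, centered and rescaled, follow an autonomous gradient flow in the limit. They cannot circulate, so they come under control as well. A dimension count ends the process after at most $n$ steps.

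\subsection{Semialgebraic Certificates}

The metric in the proof of Theorem \ref{th:rate} is an integral along trajectories. For a semialgebraic cost it can be replaced by a finite formula.

\begin{theorem}\label{th:cert}
Suppose $f$ satisfies Assumption \ref{as} and is semialgebraic.
\begin{enumerate}
\item[(a)] For every $\kappa<\ks$ there is a bounded conformal metric $wI$ with rate $\kappa$ and with $w$ semialgebraic.
\item[(b)] There are a semialgebraic $C^1$ function $W\ge0$ and a constant $C$ such that
\begin{equation}\label{eq:witness}
\inf W=0,\qquad|\dot W|\le CW,
\end{equation}
and $\lambda(x)\to\ks$ uniformly as $W(x)\to0$.
\end{enumerate}
\end{theorem}

By \eqref{eq:witness}, there are arbitrarily long arcs along which $W$ is as small as we wish. So $W$ certifies that no rate above $\ks$ is possible. Searching for both kinds of certificate gives an algorithm.

\begin{theorem}\label{th:dec}
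There is an algorithm which, given a formula with rational coefficients for a semialgebraic $f$ satisfying Assumption \ref{as}, decides whether the gradient flow is IES. For such $f$, the number $\ks$ is algebraic.
\end{theorem}

We give no bound on the running time. The gradient structure is essential, as the following consequence of \cite{SLL} shows.

\begin{proposition}\label{pr:undec}
IES is undecidable for vector fields with bounded Jacobian whose components are rational functions with rational coefficients and no real poles.
\end{proposition}

\subsection{Discussion}

Corollary \ref{cor} assumes neither a \PLI\ nor a minimizer, since both follow from it. Indeed, \eqref{eq:ies} gives $|\nabla f(\varphi_t(x))|\le Ce^{-\kappa t}|\nabla f(x)|$. For $\kappa>0$, all trajectories then converge to one point, and integration yields $f-\min f\le C^2|\nabla f|^2/(2\kappa)$. The theorems of \cite{OOSS} remain complementary to ours, because they allow unbounded Hessians and costs that are not tame.

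Several ingredients have earlier sources. Multiplying a metric by the exponential of a Lyapunov function is the device used in \cite{Giesl,OOSS}. Reducing the angular motion to a gradient flow on a sphere is familiar from work on Thom's gradient conjecture \cite{KMP}. The case distinction in Lemma \ref{le:next} follows the classical description of extensions of valued fields \cite{Kaplansky}, and valuations were used to study non-oscillating trajectories in \cite{CMR}. The duality in the proof of Theorem \ref{th:cert} is a noncompact, semialgebraic form of the one in \cite{TGD}. We neither assume nor prove that individual gradient trajectories are non-oscillating. We only extract long arcs on which the Hessian is nearly constant.

\section{Examples}

Let $\phi(z)=z^2/(1+z^2)$, so that $\phi''\le\phi''(0)=2$. For $\omega\in[1,3]$ consider
\begin{equation}
f(x,y,z)=\tfrac12(x^2+\omega y^2+z^2)-h(x,y)\phi(z),
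\end{equation}
where $h=4x^4y^2/\Delta^2$ and $\Delta=10^4+x^4+y^2$. We have $0\le h<1$ and
\begin{equation*}
|\partial_xh|\le16|x|\Delta^{-1/2},\qquad|\partial_yh|\le8|y|\Delta^{-1}.
\end{equation*}
All first and second derivatives of $h$ are $O(\Delta^{-1/4})$. Hence Assumption \ref{as} holds, $|x|$ and $|y|$ decay exponentially, and
\begin{equation}\label{eq:ex}
\lambda\ge1-2h-O(\Delta^{-1/4}).
\end{equation}
The origin is the only critical point. It is a nondegenerate minimizer, and $f$ satisfies the classical \PLI\ uniformly in $\omega$. The set $\{\lambda<0\}$ is unbounded for every $\omega$.

Let $\omega\ne2$ and $\kappa<1$, and take an arc in $\{\lambda<\kappa\}$. While $\Delta$ is large, \eqref{eq:ex} confines $\log(y^2/x^4)$ to a bounded interval. The derivative of this quantity is $4-2\omega+O(\Delta^{-1/2})$, so this phase has bounded duration. After a further bounded time, $(x,y)$ is so small that $\lambda\ge\kappa$. As $\lambda=1$ at the origin, Theorem \ref{th:rate} gives $\ks=1$.

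If $\omega=2$, the parabola $y=x^2$, $z=0$ is invariant, and it makes $\mathrm{diag}(1,2,-1)$ persistent. With \eqref{eq:ex}, this gives $\ks=-1$. Thus IES is lost at a single resonant value of $\omega$, although the \PLI\ and curvature bounds are uniform over the family.

Tameness cannot be dropped from Corollary \ref{cor}. Take
\begin{equation*}
f(x,z)=\tfrac12(x^2+z^2)-\phi(z)\sin^2u,\quad u=\log(1+x^2/R),
\end{equation*}
with $R$ large. This cost is analytic with bounded Hessian, and $\dot x=-(1+O(1/R))x$. Within a uniform time, every trajectory reaches a point with $\sin^2u\le1/8$, and there $\lambda\ge1/2$. So (iii) holds. On the invariant line $z=0$, however, $\partial_z^2f=\cos2u$, and $\dot u\to-2$ as $x\to\infty$. Therefore $\varphi_t$ has Lipschitz constant at least one whenever $t$ is a multiple of $\pi/2$, and the flow is not IES.

\section{Conclusion}

For a tame $C^2$ cost with bounded Hessian, incremental exponential stability of the gradient flow is determined by the Hessians that persist along trajectories, and conformal metrics lose nothing. When the cost is also semialgebraic, both answers have finite certificates, and for rational data the question is decidable. We do not know whether these conclusions hold for unbounded Hessians, in particular for polynomial costs.

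\begin{thebibliography}{99}
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137, 2013.
\bibitem{Kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol. 48, 1998.
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, 1998.
\bibitem{WS} P. M. Wensing and J.-J. E. Slotine, ``Beyond convexity: Contraction and global convergence of gradient descent,'' \emph{PLoS ONE}, vol. 15, 2020.
\bibitem{OOSS} A. Oliveira, A. C. B. de Oliveira, M. Sznaier, and E. Sontag, ``On incremental and semi-global exponential stability of gradient flows satisfying generalized \L{}ojasiewicz inequalities,'' arXiv:2603.25822, 2026.
\bibitem{AJP} V. Andrieu, B. Jayawardhana, and L. Praly, ``Transverse exponential stability and applications,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
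\bibitem{Giesl} P. Giesl, ``Converse theorems on contraction metrics for an equilibrium,'' \emph{J. Math. Anal. Appl.}, vol. 424, 2015.
\bibitem{Korda} M. Korda, ``Lyapunov stability of polynomial vector fields is undecidable,'' arXiv:2609.22058, 2026.
\bibitem{SLL} I. O. Shevchenko, J. Liu, and X. Liu, ``Global asymptotic stability of homogeneous polynomial vector fields is undecidable,'' arXiv:2610.12434, 2026.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{Wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, 1996.
\bibitem{KMP} K. Kurdyka, T. Mostowski, and A. Parusi\'nski, ``Proof of the gradient conjecture of R. Thom,'' \emph{Ann. of Math.}, vol. 152, 2000.
\bibitem{Kaplansky} I. Kaplansky, ``Maximal fields with valuations,'' \emph{Duke Math. J.}, vol. 9, 1942.
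\bibitem{CMR} F. Cano, R. Moussu, and J.-P. Rolin, ``Non-oscillating integral curves and valuations,'' \emph{J. Reine Angew. Math.}, vol. 582, 2005.
\bibitem{TGD} I. Tobasco, D. Goluskin, and C. R. Doering, ``Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems,'' \emph{Phys. Lett. A}, vol. 382, 2018.
\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. Univ. of California Press, 1951.
\end{thebibliography}

\section{Appendix}

\subsection{Lemmas for Theorems \ref{th:rate} and \ref{th:cert}}

Call a definable subset of $\R^k$ \emph{thin} if its interior is empty. Boundaries of definable sets are thin, and so are closures and finite unions of thin sets.

\begin{lemma}\label{le:der}
Let $k\ge1$ and let $a:\R^k\to\R$ be definable. In each case below there are a constant $C$ and a nonempty closed thin set $A$, outside which $a$ is $C^1$ and the stated bound holds.
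\begin{enumerate}
\item[(i)] If $a$ is bounded, $|\nabla a|\le C/\dist(\cdot,A)$.
\item[(ii)] If $a$ is semialgebraic, $|\nabla a|\le C|a|/\dist(\cdot,A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $A$ so that, on each component of its complement, $a$ is $C^2$ and all $\partial_ia$, $\partial_i^2a$ have constant sign. Starting from $p$, the function $|\partial_ia|$ is nondecreasing in one of the directions $\pm e_i$ until $A$ is met. Thus $|\partial_ia(p)|\dist(p,A)\le2\sup|a|$.

(ii) First let $a$ be a nonzero polynomial. On a line in direction $e_i$ we have $\partial_ia/a=\sum_\zeta(p_i-\zeta)^{-1}$, summed over the complex roots. So it suffices that $A$ contain the thin sets where $p_i$ is the real part of a root.

A general $a$ satisfies a nontrivial relation $\sum_{j\le N}P_ja^j=0$ with polynomial coefficients. Its largest term is at most $N$ times the second largest. Hence, on each open cell of a suitable decomposition, either $a=0$ or
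\begin{equation}\label{eq:prep}
a=|P_i/P_j|^{1/(j-i)}u
\end{equation}
for some $i<j$, with $u$ and $1/u$ bounded. Apply the polynomial case to $P_i,P_j$ and part (i) to $u$.
\end{proof}

By a \emph{filter} we mean a nonempty family $\F$ of open definable subsets of $\R^n$ that is closed under finite intersections and open definable supersets, and \emph{whose members all contain arcs of every duration}. A property of $x$ holds \emph{eventually} if it holds on some member of $\F$. Limits and the symbols $O,o$ refer to $\F$. We write $a\preceq b$ for $a=O(|b|)$, $a\prec b$ for $a=o(|b|)$, $a\asymp b$ for $a\preceq b\preceq a$, and $a\sim b$ for $a/b\to1$. The condition on arcs has the following consequence.
\begin{enumerate}
\item[(L)] A function $a$ cannot eventually be bounded, be $C^1$, and satisfy $\dot a\ge\epsilon$ for a constant $\epsilon>0$.
\end{enumerate}

Given orthonormal coordinates $x=(p,y)\in\R^k\times\R^d$, call a function of $x$ \emph{small} if it is $\prec\dist(p,A)$ for every nonempty thin $A\subset\R^k$.

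\begin{definition}
Such coordinates are a \emph{stage} of dimension $k$ if the following hold.
\begin{enumerate}
\item[(S1)] For each definable $B\subset\R^k$, either eventually $p\in B$ or eventually $p\notin B$. The latter holds when $B$ is thin.
\item[(S2)] There is a \emph{center}, that is, a definable map $c:\R^k\to\R^d$ such that $\nabla c(p)\prec1$ and $y-c(p)$ is small.
\end{enumerate}
\end{definition}

There is always a stage with $k=0$, at which every function is small. At any stage, the definable functions of $p$, modulo eventual equality, form an ordered field $K$. Each element of $K$ is eventually $C^2$ and has a limit in $[-\infty,\infty]$. We need two observations.
\begin{enumerate}
\item[(P1)] If $\tau$ is small and eventually $p\in B$, with $B$ definable, then eventually the ball of radius $|\tau|$ about $p$ lies in $B$.
\item[(P2)] If $b\in K$ is small, then $\nabla b\prec1$.
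\end{enumerate}
For (P1), take $A=\partial B$. If (P2) failed, then eventually $b\ne0$ and $|\partial_ib|\ge\epsilon$ for some $i,\epsilon$. By (P1), both would hold on the ball of radius $2|b(p)|/\epsilon$, which is impossible. It follows that adding a small element of $K^d$ to a center gives a center.

Fix a center $c$ and write $X=(X_p,X_y)$. Define
\begin{gather*}
v=y-c,\qquad Db=\nabla b\cdot X_p(p,c)\quad(b\in K),\\
\beta=X_y(p,c)-Dc\in K^d,\\
F(p,v)=f(p,c+v)-f(p,c)-\nabla_yf(p,c)\cdot v.
\end{gather*}
The map $D$ is a derivation of $K$. Since $X$ is $\ell$-Lipschitz,
\begin{gather}
|\dot b-Db|\le\ell|\nabla b||v|,\label{eq:base}\\
|\dot v-\beta+\nabla_vF(p,v)|\le\ell|\nabla c||v|.\label{eq:fiber}
\end{gather}
The map $\nabla_vF(p,\cdot)$ is $\ell$-Lipschitz and vanishes at $0$. If $b\in K$ is bounded, then $\dot b-Db\to0$ by Lemma \ref{le:der}(i), and $Db$ has a limit. By (L),
\begin{equation}\label{eq:slow}
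b\preceq1\ \Longrightarrow\ Db\prec1.
\end{equation}

A center is \emph{terminal} if $v\prec r$ for all $r\in K_{>0}$. It is a \emph{gap center} if it is not terminal and each $r\in K_{>0}$ satisfies $v\prec r$ or $v\succ r$. For a gap center, $s=|v|$ is eventually strictly above or strictly below each element of $K$. By cell decomposition, $(p,s)$ then satisfies (S1).

Let $E$ be $\R^d$ or its unit sphere. An eventually $C^1$ definable map $\xi$ into $E$ is \emph{asymptotically gradient} if there is $G\in C^1(\R^d)$ with Lipschitz gradient such that, for all $R,\epsilon>0$, eventually
\begin{equation*}
|\xi|\le R\ \Longrightarrow\ |\dot\xi+\nabla_EG(\xi)|\le\epsilon.
\end{equation*}
Here $\nabla_E$ is the gradient along $E$. Convergence of maps into $\R^d$ is understood in $\R^d\cup\{\infty\}$.

\begin{lemma}\label{le:dyn}
Fix a stage and a center.
\begin{enumerate}
\item[(i)] If $r\in K_{>0}$ is small and $\beta,Dr\preceq r$, then $v/r$ is asymptotically gradient.
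\item[(ii)] Suppose $v/r$ converges for every small $r\in K_{>0}$ with $\beta\preceq r+|Dr|$. Then it converges for every $r\in K_{>0}$.
\item[(iii)] For a gap center, $\beta\prec v$ and $v/|v|$ is asymptotically gradient.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For fixed $\xi\in\R^d$, the function $F(p,r\xi)/r^2$ and its $\xi$-derivatives are bounded elements of $K$, so they converge. The $\xi$-gradients are $\ell$-Lipschitz. Hence the convergence is locally uniform in $C^1$, to a function $\Phi$ with Lipschitz gradient. Let $\beta_0=\lim\beta/r$ and $\gamma_0=\lim Dr/r$. Now put $\xi=v/r$, so that $\dot\xi=\dot v/r-(\dot r/r)\xi$. By \eqref{eq:base}, \eqref{eq:fiber} and (P2), the claim holds with
\begin{equation}\label{eq:G}
G(\xi)=\Phi(\xi)+\tfrac12\gamma_0|\xi|^2-\beta_0\cdot\xi.
\end{equation}

We prepare (ii) and (iii) in the case $\beta\ne0$. Put $b=|\beta|$, $\gamma=Db/b$ and $\rho=b/(1+|\gamma|)$. Applying \eqref{eq:slow} to $1/(1+|\gamma|)$ gives $D\rho=\gamma\rho+o(b)$. Thus
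\begin{equation}\label{eq:rho}
\rho+|D\rho|\sim b.
\end{equation}
We claim that $v\prec\rho$ is false. Suppose it is true. If $\rho$ is small, let $\tau=\rho$. Otherwise let $\tau=\dist(p,A)$, with $A$ thin and $\tau\preceq\rho$. In both cases $v\prec\tau\preceq\rho$ and $\nabla\tau\preceq1$. Applying \eqref{eq:slow} to $\tau/\rho$ gives $D\tau\preceq b$, so $\dot\tau\preceq b$. Hence $v/\tau$ tends to zero and has derivative $(\beta+o(b))/\tau$. Its component along $\lim\beta/b$ violates (L). This proves the claim. In particular $\rho$ is small, because $v\prec r$ for every $r\in K_{>0}$ that is not small.

(ii) By the last remark, only the case $\beta\succ r+|Dr|$ remains. Put $u=r/b\to0$. Since $Du=Dr/b-u\gamma$, \eqref{eq:slow} gives $u\gamma\to0$, so $r\prec\rho$. By \eqref{eq:rho} and the hypothesis, $v/\rho$ converges. By the claim, the limit is not zero. Therefore $v/r\to\infty$.

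(iii) If $\beta\prec v$ fails, then $\beta\neq0$, and the claim and the gap property give $\rho\prec s\prec b$. By \eqref{eq:rho}, $|D\rho|\sim b$. So $\rho/s$ tends to zero, while its derivative $(D\rho+o(b))/s$ tends to $\pm\infty$. This contradicts (L).

Since $(p,s)$ satisfies (S1), $F(p,s\xi)/s^2$ converges to a function $\Phi(\xi)$ as in (i). For $\theta=v/s$ we have $\dot\theta=\Pi_\theta\dot v/s$, where $\Pi_\theta=I-\theta\theta^\top$. By \eqref{eq:fiber}, $\dot\theta=-\Pi_\theta\nabla\Phi(\theta)+o(1)$.
\end{proof}

A \emph{test function} is a compactly supported semialgebraic $C^1$ function on $\R^d$.

\begin{lemma}\label{le:damp}
Let $\xi$ be asymptotically gradient and let $a=\psi(\xi)$, where $\psi$ is a test function. For each $\delta>0$ there is a test function $U$ such that $V=U(\xi)$ eventually satisfies
\begin{equation}\label{eq:damp}
|\dot a|\le\delta-\dot V.
\end{equation}
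\end{lemma}

\begin{proof}
Choose $N$ so large that, on $E$,
\begin{equation*}
|\nabla\psi||\nabla_EG|\le\frac\delta4+\frac{N|\nabla_EG|^2}{1+G^2}.
\end{equation*}
Let $\chi:\R^d\to[0,1]$ be a smooth compactly supported function equal to one on the support of $\psi$. Taking it to vary slowly in $\log|\xi|$, we can make $(1+|\xi|)|\nabla\chi|$ as small as we wish. Since $\nabla G$ grows at most linearly, $U_0=N\chi\arctan G$ then satisfies
\begin{equation*}
\nabla U_0\cdot\nabla_EG\ge|\nabla\psi||\nabla_EG|-\delta/2.
\end{equation*}
Approximate $U_0$ in $C^1$ by a polynomial times a fixed semialgebraic cutoff. This gives a test function $U$ satisfying the same inequality with $3\delta/4$ in place of $\delta/2$. On the supports of $U$ and $\psi$ we have $\dot\xi=-\nabla_EG+o(1)$, and \eqref{eq:damp} follows.
\end{proof}

Call a stage \emph{resolved} if $v/r$ converges for every center and every $r\in K_{>0}$, and $v/|v|$ converges for every gap center.

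\begin{lemma}\label{le:next}
If a resolved stage has no terminal center, then there is a stage of larger dimension.
\end{lemma}

\begin{proof}
\emph{Case 1: there is a gap center $c$.} Rotate the $y$ coordinates so that $v/|v|\to e_1$. We claim that $(p,y_1)$ gives a stage with center $(c_2,\dots,c_d)$. Since $v_1\sim s$, (S1) holds. Since $(v_2,\dots,v_d)\prec v_1$, it remains to show that $\dist((p,y_1),A)\succeq v_1$ for each thin $A\subset\R^{k+1}$.

By cell decomposition, $(p,y_1)$ eventually lies in a band that misses $A$. We may take this band to lie between the graphs of $c_1+b_-$ and $c_1+b_+$, where $0\le b_-\prec v_1\prec b_+$ and $b_\pm\in K\cup\{\infty\}$. By (P1) and (P2), the ball of radius $v_1$ about $p$ eventually lies in the base of the band, and $c_1$ and $b_-$ vary by $o(v_1)$ on it. So does $b_+$, if it is small. Otherwise $b_+\ge\epsilon\dist(\cdot,A_0)\succ v_1$ throughout the ball, for some thin $A_0$ and $\epsilon>0$, or $b_+=\infty$. Hence the ball of radius $v_1/2$ about $(p,y_1)$ eventually lies in the band.

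\emph{Case 2: there is no gap center.} For every center $c$ there is now $r_c\in K_{>0}$ such that $(y-c)/r_c$ tends to a unit vector $\xi_c$. The element $r_c$ is small. So $c'=c+r_c\xi_c$ is a center, and $r_{c'}\prec r_c$.

Call a definable set $S\subset\R^n$ \emph{near} if $\dist(x,S)\preceq r_c$ for every center $c$. In that case $\dist(x,S)\prec r_c$ for every $c$. The function $\dist(x,S)$ differs by $O(r_c)$ from $\dist((p,c),S)\in K$. Consequently,
\begin{equation}\label{eq:far}
S\text{ not near}\ \Longrightarrow\ \dist(x,S)\succ r_c\text{ for some }c.
\end{equation}
So if a finite union is near, one of its members is near. The whole space is near. Let $S$ be a near cell of the least possible dimension $k'$.

We first show that $k'>k$. Otherwise, over a set that eventually contains $p$, the set $S$ is a finite union of graphs. By (P1), one of them is near. Write it as the graph of $c+b$, with $c$ a center. On the ball of radius $r_c$ about $p$, both $c$ and $r_c$ vary by $o(r_c)$. If eventually $|b|\ge3r_c$, this inequality holds on that ball, and the graph is at distance at least $r_c$ from $x$. This is impossible for a near set. So $b$ is small and $c'=c+b$ is a center. But $c'$ varies by $o(r_{c'})$ on the ball of radius $r_{c'}$, so its graph is eventually at distance at least $r_{c'}/2$ from $x$. This is again impossible.

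The Grassmannian is compact. Hence there is a $k'$-plane $Z$ such that, for every $\epsilon>0$, the part of $S$ whose tangent planes are within $\epsilon$ of $Z$ is near. Use orthonormal coordinates $x=(u,z)\in Z\times Z^\perp$. For small $\epsilon$, this part of $S$ is a finite union of $C^1$ graphs over open subsets of $Z$, up to a set of dimension less than $k'$. So there is a single definable $C^1$ map $g$ whose graph over $\Omega_\epsilon=\{|\nabla g|<\epsilon\}$ is near for every $\epsilon\in(0,1]$.

Fix such an $\epsilon$ and a nonempty closed thin set $A\supset\partial\Omega_\epsilon$. Let $\tilde A$ consist of the points over $A$ in the closure of this graph. Then $\dim\tilde A<k'$, so $\dist(x,\tilde A)\succ r_c$ for some $c$, by \eqref{eq:far}. Eventually there is a point $x'=(u',g(u'))$ with $u'\in\Omega_\epsilon$ and $|x-x'|\le r_c$. Lifting to the graph a shortest segment from $u'$ to $A$ gives $\dist(x',\tilde A)\le2\dist(u',A)$. Therefore
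\begin{equation}\label{eq:new}
\dist(u,A)\succ r_c.
\end{equation}
Thus eventually the segment $[u',u]$ lies in $\Omega_\epsilon$, and
\begin{equation*}
|z-g(u)|\le2r_c\prec\dist(u,A).
\end{equation*}
As $\epsilon$ and $A$ are arbitrary, (S2) holds with center $g$, and $u$ eventually avoids each thin set.

Finally, let $B\subset Z$ be definable and take $A\supset\partial B$. Let $u_c$ be the $u$ coordinate of the point $(p,c(p))$, with $c$ as in \eqref{eq:new}. Since $u-u_c\preceq r_c$, eventually $u\in B$ if and only if $u_c\in B$. The latter is a definable condition on $p$, so (S1) holds for $u$.
\end{proof}

\begin{lemma}\label{le:term}
If a stage has a terminal center, then $\nabla^2f$ converges to a persistent matrix.
\end{lemma}

\begin{proof}
Let $e\in K_{>0}$. By continuity of $\nabla^2f$, there is a definable radius $r(p)>0$ such that $|v|\le r$ implies
\begin{equation}\label{eq:term}
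|\nabla^2f(x)-\nabla^2f(p,c)|\le e.
\end{equation}
So \eqref{eq:term} holds eventually. The entries of $\nabla^2f(p,c)$ are bounded elements of $K$, and hence converge. Thus $\nabla^2f$ converges. Its limit is persistent because every member of $\F$ contains arcs of every duration.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

\begin{proof}
By superadditivity, the limit
\begin{equation*}
\kappa_0=\lim_{T\to\infty}\ \inf_x\frac1T\int_0^T\lambda(\varphi_t(x))\,dt
\end{equation*}
exists. Call an open definable set \emph{rich} if, for all $\epsilon,T>0$, it contains an arc of duration at least $T$ on which the mean of $\lambda$ is at most $\kappa_0+\epsilon$. The whole space is rich. By Zorn's lemma there is a maximal filter $\F$ consisting of rich sets.

\emph{Step 1.} Let $a$ be definable, eventually bounded and $C^1$. Suppose that for each $\delta>0$, \eqref{eq:damp} eventually holds with some bounded $V$. We show that $a$ converges.

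Fix $\eta>0$. Cover the eventual range of $a$ by finitely many open intervals $J_i$ of length $4\eta$, so that the closed $\eta$-neighborhood of each value lies in one of them. It suffices to show that eventually $a\in J_i$ for some $i$.

Suppose not. By maximality there is $B\in\F$ such that none of the sets $B\cap\{a\in J_i\}$ is rich. So there are $\epsilon,C_0>0$ such that $\int(\lambda-\kappa_0-\epsilon)\,dt\ge-C_0$ on every arc contained in one of them. Shrink $B$ so that \eqref{eq:damp} holds on it with $\delta=\epsilon\eta/(2C_0)$. An arc of duration $T$ in $B$ splits into at most $1+(\delta T+2\sup|V|)/\eta$ subarcs, on each of which the variation of $a$ is at most $\eta$. The mean of $\lambda$ on the arc is then at least $\kappa_0+\epsilon/2-C_1/T$, with $C_1$ independent of the arc. This contradicts the richness of $B$.

\emph{Step 2.} We show that every stage is resolved. By Step 1 and Lemma \ref{le:damp}, every asymptotically gradient map converges, since test functions separate the points of $\R^d\cup\{\infty\}$. By Lemma \ref{le:dyn}, it only remains to treat $\xi=v/r$ when $r$ is small, $Dr\succ r$ and $\beta\preceq Dr$. Put $\xi_0=\lim\beta/Dr$. By \eqref{eq:base} and \eqref{eq:fiber},
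\begin{equation*}
\dot\xi=-(Dr/r)\,(\xi-\xi_0+o(1)),
\end{equation*}
uniformly for bounded $\xi$. Let $\psi$ be a nondecreasing semialgebraic $C^1$ function that is constant near $0$ and near $\infty$. Then $a=\psi(|\xi-\xi_0|)$ is eventually monotone along the flow, so \eqref{eq:damp} holds with $V=\pm a$. By Step 1 all these functions converge, and so $|\xi-\xi_0|$ has a limit in $[0,\infty]$. By (L), the limit is $0$ or $\infty$. Thus $\xi$ converges.

\emph{Step 3.} By Lemma \ref{le:next}, a stage of maximal dimension has a terminal center. By Lemma \ref{le:term}, $\nabla^2f$ converges to a persistent matrix $H_0$. Richness gives $\lambda_{\min}(H_0)\le\kappa_0$. On the other hand, every persistent $H$ has $\lambda_{\min}(H)\ge\kappa_0$, by the definition of $\kappa_0$. Hence the minimum defining $\ks$ is attained, and $\ks=\kappa_0$.

For (a), let $\kappa<\kappa_0$ and $\epsilon=(\kappa_0-\kappa)/3$. Choose $T$ such that the mean of $\lambda$ on every arc of duration $T$ is at least $\kappa_0-\epsilon$. Choose a smooth $\tilde\lambda$ with $|\tilde\lambda-\lambda|\le\epsilon$, and put
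\begin{equation*}
V(x)=-\int_0^T(1-t/T)\,\tilde\lambda(\varphi_t(x))\,dt.
\end{equation*}
This function is bounded and $C^1$, and
\begin{equation*}
\dot V=\tilde\lambda-\frac1T\int_0^T\tilde\lambda\circ\varphi_t\,dt\le\lambda-\kappa.
\end{equation*}
So $w=e^{2V}$ satisfies \eqref{eq:metric}.

For (b), take arcs of duration $t$ along which the Hessian tends uniformly to $H_0$. The Jacobians of $\varphi_t$ at their initial points tend to $e^{-tH_0}$, which has norm $e^{-\ks t}$.

For (c), let $\kappa<\kappa'<\ks$ and take $w$ with rate $\kappa'$. On $\{\lambda<\kappa\}$, the bounded function $\log w$ decreases at speed at least $2(\kappa'-\kappa)$, so the durations are bounded. The statement for $\kappa>\ks$ follows from the persistence of $H_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:cert}}

In this subsection, definable means semialgebraic. Call a stage \emph{tempered} if $\dot a\preceq a$ for all $a\in K$. The stage of dimension zero is tempered. At any stage, Lemma \ref{le:der}(ii) and \eqref{eq:base} give
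\begin{equation}\label{eq:log}
\dot a-Da\prec a\qquad(a\in K).
\end{equation}

For a gap center, the nonzero monomials of a polynomial in $s$ over $K$ have pairwise different orders of magnitude. By \eqref{eq:prep}, every semialgebraic function of $(p,s)$ that is not eventually zero therefore satisfies
\begin{equation}\label{eq:mono}
a(p,s)\asymp b\,s^q\quad\text{for some }b\in K_{>0},\ q\in\mathbb{Q}.
\end{equation}
Also $\dot s\preceq s$, by \eqref{eq:fiber} and Lemma \ref{le:dyn}(iii).

\begin{lemma}\label{le:temp}
If the given stage in Lemma \ref{le:next} is tempered, so is the new stage.
\end{lemma}

\begin{proof}
Let $a\neq0$ belong to the new field. By \eqref{eq:log}, $\dot a/a$ has a limit. It suffices to find $a_1\asymp a$ with $\dot a_1\preceq a_1$, because then (L), applied to $\pm\log|a/a_1|$, shows that the limit is finite. In Case 1, use \eqref{eq:mono} with $v_1\sim s$ in place of $s$, and take $a_1=bs^q$. In Case 2, apply \eqref{eq:new} to a set $A$ containing the set given by Lemma \ref{le:der}(ii) for $a$. Then $a(u)\sim a(u_c)$, and $a_1=a(u_c)$ belongs to the old field.
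\end{proof}

We can now prove the theorem.

\begin{proof}
\emph{Step 1: duality.} Let $\mathcal B$ be the algebra of bounded semialgebraic functions on $\R^n$. Let $\mathcal A$ be the algebra of $C^1$ functions $V\in\mathcal B$ with $\dot V\in\mathcal B$. For $h\in\mathcal B$ put
\begin{equation*}
\mathcal N(h)=\inf_{V\in\mathcal A}\ \sup_x\,(h+\dot V).
\end{equation*}
Every $V\in\mathcal A$ has $\sup\dot V\ge0$, so $\mathcal N$ is finite. It is also sublinear.

Let $\mathcal M$ be the set of linear functionals $\mu\le\mathcal N$ on $\mathcal B$. These are exactly the positive functionals with $\mu(1)=1$ and $\mu(\dot V)=0$ for all $V\in\mathcal A$. The set $\mathcal M$ is convex and compact for pointwise convergence. By the Hahn--Banach and Krein--Milman theorems, it has an extreme point $\mu$ with $\mu(-\lambda)=\mathcal N(-\lambda)$, that is,
\begin{equation}\label{eq:dual}
\mu(\lambda)=\sup_{V\in\mathcal A}\ \inf_x\,(\lambda-\dot V).
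\end{equation}

Suppose $V\in\mathcal A$ and $\mu(|\dot V|)=0$. We claim that
\begin{equation}\label{eq:erg}
\mu(V^2)=\mu(V)^2.
\end{equation}
We may assume $1/3\le V\le2/3$. By the product rule, $h\mapsto\mu(Vh)/\mu(V)$ belongs to $\mathcal M$, and so does the same functional with $1-V$ in place of $V$. As $\mu$ is a proper convex combination of the two, it equals both. Taking $h=V$ proves \eqref{eq:erg}.

\emph{Step 2: the filter.} Call $W\in\mathcal A$ a \emph{barrier} if $0\le W\le1$, $\mu(W)=0$, and $|\dot W|\le CW$ for some $C$. For $t\ge0$ let $\sigma(t)=1-(1-t)_+^2$. Then $\min(t,1)\le\sigma(t)\le2t$ and $t\sigma'(t)\le2\sigma(t)$. So $\sigma(NW_1+W_2)$ is a barrier whenever $W_1,W_2$ are barriers and $N>0$.

Let $\F$ consist of the open semialgebraic sets that contain $\{W<1\}$ for some barrier $W$. Barriers satisfy \eqref{eq:witness}, so these sets contain arcs of every duration. Thus $\F$ is a filter, and every barrier tends to zero. The indicator of each member has $\mu$-value one. Hence $\mu$ is defined on eventually bounded semialgebraic functions, and it equals the limit when there is one. We need two properties of this filter.

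(F1) Let $a$ be semialgebraic and eventually $C^1$, with $a,\dot a\preceq1$. Then $\mu(\dot a)=0$. If also $\mu(|\dot a|)=0$, then $\mu(a^2)=\mu(a)^2$. To see this, choose a barrier $W$ such that the hypotheses hold on $\{W<1\}$. The function $V=(1-2W)_+^2\,a$, extended by zero, lies in $\mathcal A$. Both $V-a$ and $\dot V-\dot a$ are $O(W)$, so Step 1 applies.

(F2) Let $a\ge0$ be semialgebraic and eventually $C^1$, with $\dot a\preceq a$ and $\mu(\min(a,1))=0$. Then $a\to0$. Indeed, for $W$ chosen as before, let $W'=\sigma(a+2W)$, extended by one. This is a barrier, and $a\le W'$ wherever $W'<1$.

\emph{Step 3: tempered stages are resolved.} Let $\xi$ be asymptotically gradient, and let $a=\psi(\xi)$ with $\psi$ a test function. Lemma \ref{le:damp} and (F1) give $\mu(|\dot a|)=0$, and then $\mu(a^2)=\mu(a)^2$. By polarization, $\psi\mapsto\mu(\psi(\xi))$ is multiplicative. It is bounded, and test functions are dense in $C_0(\R^d)$. So it is evaluation at some $\xi_0\in\R^d\cup\{\infty\}$. If $\xi_0$ is finite, then
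\begin{equation*}
0=\mu(|\dot a|)=|\nabla\psi\cdot\nabla_EG|(\xi_0)
\end{equation*}
for all $\psi$, and hence $\nabla_EG(\xi_0)=0$.

At a tempered stage, $Dr\preceq r$ for all $r\in K$, by \eqref{eq:log}. By Lemma \ref{le:dyn}(ii), it is therefore enough to prove $\xi\to\xi_0$ for the maps in parts (i) and (iii) of that lemma.

Let $\xi=v/r$ as in (i). If $\xi_0=\infty$, apply (F2) to $1/(1+|\xi|^2)$, using $\dot\xi\preceq1+|\xi|$. Otherwise consider the center $c'=c+r\xi_0$. Its vector $\beta'$ satisfies
\begin{equation*}
\beta'=\beta-\nabla_vF(p,r\xi_0)-\xi_0Dr+o(r).
\end{equation*}
By \eqref{eq:G}, $\beta'/r\to-\nabla G(\xi_0)=0$. Put
\begin{equation*}
a=(|y-c'|^2+|\beta'|^2)/r^2.
\end{equation*}
Temperedness and \eqref{eq:fiber} for $c'$ give $\dot a\preceq a$. So (F2) applies, and $\xi\to\xi_0$.

Let $\xi=v/s$ as in (iii). By \eqref{eq:fiber}, $|\dot\xi|\le3\ell|\xi-\xi_0|+e$, where
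\begin{equation*}
e=|\beta|/s+\ell|\nabla c|+|\Pi_{\xi_0}\nabla_vF(p,s\xi_0)|/s.
\end{equation*}
This is a semialgebraic function of $(p,s)$ that tends to zero. By \eqref{eq:mono}, $e\asymp e_1$ with $e_1=0$ or $e_1=bs^q$. In both cases $\dot e_1\preceq e_1$. Applying (F2) to $|\xi-\xi_0|^2+e_1^2$ gives $\xi\to\xi_0$.

\emph{Step 4: the certificates.} By Lemmas \ref{le:next} and \ref{le:temp}, a tempered stage of maximal dimension $k$ has a terminal center $c$. By Lemma \ref{le:term}, $\nabla^2f$ tends to a persistent matrix. Therefore $\mu(\lambda)=\lim\lambda\ge\ks$. By \eqref{eq:dual}, every number below $\mu(\lambda)$ is an incremental rate. So Theorem \ref{th:rate}(b) gives $\mu(\lambda)=\ks$.

Let $\kappa<\kappa'<\ks$. By \eqref{eq:dual} there is $V\in\mathcal A$ with $\dot V\le\lambda-\kappa'$. For $w=(1+2V/N)^N$, the ratio $\dot w/w$ tends uniformly to $2\dot V$ as the integer $N$ grows. This proves (a).

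For (b), suppose first that $k=0$. Then $x\to c$, and $X(c)=0$ by (L). Take $W=|x-c|^2$. If $k\ge1$, then $K$ has a positive element that tends to zero, namely $|p_1-\lim p_1|$ or $1/|p_1|$. By \eqref{eq:term}, eventually $|\lambda-\ks|\le e$ for some $e\in K_{>0}$ with $e\to0$. Apply the construction in (F2) to $a=e$, choosing $W$ so that this inequality also holds on $\{W<1\}$. The resulting barrier $W'$ satisfies $|\lambda-\ks|\le W'$ wherever $W'<1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:dec}}

\begin{proof}
Let $\mathcal S_N$ be the class of functions on $\R^n$ whose graphs are Boolean combinations of at most $N$ polynomial inequalities of degree at most $N$. Their coefficients can be treated as finitely many real variables. So the following are first-order statements over $\R$ with rational coefficients.
\begin{itemize}
\item $A_N$: some $w\in\mathcal S_N$ gives a bounded conformal metric with positive rate.
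\item $B_N(\kappa)$: some nonnegative $C^1$ function $W\in\mathcal S_N$ satisfies \eqref{eq:witness}, and $\lambda\to\kappa$ uniformly as $W\to0$.
\end{itemize}
The statement $A_N$ implies IES. The statement $B_N(\kappa)$ gives arcs of every duration in $\{\lambda<\kappa+\epsilon\}$ for all $\epsilon>0$. By Theorem \ref{th:rate}(c), it implies $\ks\le\kappa$.

For $N=1,2,\dots$, use Tarski's algorithm \cite{Tarski} to test whether $A_N$ holds, and whether $B_N(\kappa)$ holds for some $\kappa\le0$. By Theorem \ref{th:cert}, one of the tests eventually succeeds, and it gives the correct answer.

For large $N$, the set $\{\kappa:B_N(\kappa)\}$ has least element $\ks$. By quantifier elimination it is described by polynomials with rational coefficients. Hence $\ks$ is algebraic.
\end{proof}

\subsection{Proof of Proposition \ref{pr:undec}}

\begin{proof}
By \cite{SLL}, no algorithm decides global asymptotic stability of $\dot x=P(x)$ for homogeneous polynomial fields $P$ of odd degree $2j+1$ with rational coefficients. Rescale $P$ so that $q(\theta)=P(\theta)\cdot\theta$ satisfies $|q|\le1$ on the unit sphere. Let $\bar q$ be the limit, as $T\to\infty$, of the largest mean of $q$ over arcs of duration $T$ of $\dot\theta=\Pi_\theta P(\theta)$. After a change of time, $\theta=x/|x|$ follows this equation and $\frac{d}{dt}\log|x|=q(\theta)$. So $P$ is globally asymptotically stable if and only if $\bar q<0$.

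Put $Q=P/(1+|x|^2)^j$, compute a rational $N>1+\sup|\nabla Q|$, and let $h=(|x|^2+Q\cdot x)/(1+|x|^2)\ge0$. The rational system
\begin{equation*}
\dot x=-Nx+Q(x),\qquad\dot z=-z+\frac{h(x)z}{1+z^2}
\end{equation*}
has a bounded, block triangular Jacobian, and its first equation is contracting. Moreover $\partial\dot z/\partial z\le h-1$, with equality on the invariant set $z=0$. Hence the system is IES if and only if the supremum of the means of $h-1$ over arcs of duration $T$ has a negative limit as $T\to\infty$.

The norm $|x|$ decreases at an exponential rate bounded above and below. So a trajectory spends bounded time in each annulus, and it can spend any length of time outside a given ball. As $x\to0$, $h-1\to-1\le\bar q$. As $|x|\to\infty$, both $h-1-q(\theta)$ and $\dot\theta-\Pi_\theta P(\theta)$ tend uniformly to zero. The limit above is therefore $\bar q$, and an algorithm for IES would decide the stability of $P$.
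\end{proof}

\end{document}
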